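# Robust Inference on Many Coefficients in High Dimensional Linear Models with Cluster Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-cluster-out crossfit (LCOC) variance estimator is known to be consistent with many controls when the number $r$ of coefficients of interest is fixed. We let $r$ grow with the number of clusters $G$. In balanced designs, and with only four moments, the LCOC Wald test has the size and local power of the test that knows the true covariance matrix whenever $r=o(G^{2/3})$. Clusters may be large, and the number of controls may be proportional to the sample size. No method can enlarge this range: in a balanced design with many controls, no test has that size and power once $r$ is of order $G^{2/3}$. We also find the size distortion beyond the threshold under normal errors. With sub-Gaussian errors, the estimator attains the minimax operator norm rate $\sqrt{r\log(2r)/G}$.

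## 1 Introduction

Conventional robust standard errors are biased when a regression has many controls. For independent errors, Cattaneo, Jansson and Newey (2018) give a consistent alternative, and Kline, Saggio and Sølvsten (2020) and Jochmans (2022) develop leave-out versions. Following a remark of Kline et al., Ng (2022, Theorem 3.4) proves that the LCOC estimator is consistent for bounded clusters and a coefficient vector of fixed dimension.

Anatolyev and Ng (2026), which we know through the account in Kolesár, Min, Wang and Zhang (2026), also prove consistency under clustering. D'Adamo (2019), Chen (2026) and Jing and Mikusheva (2026) study estimators built from residuals, for a fixed number of coefficients.

Joint hypotheses often involve many coefficients, and robust Wald tests then over-reject (Pustejovsky and Tipton, 2018; MacKinnon, Nielsen and Webb, 2023). Anatolyev and Sølvsten (2023) recalibrate the homoskedastic $F$ statistic instead, and their 2021 preprint leaves the theory of robust Wald statistics open. Kolesár et al. (2026) extend that approach to growing clusters. These tests allow $r$ proportional to the sample size. However, their weights do not adapt to the error covariance, and their general exactness results leave out three observations or clusters at a time.

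The usual analysis of a Wald statistic of growing dimension requires the covariance estimator to have operator norm error $o_p(r^{-1/2})$; see Gupta and Seo (2023). Even at the optimal estimation rate, this argument stops short of $r=G^{1/2}$.

This paper finds the exact range, $r=o(G^{2/3})$. The exponent is familiar from likelihood ratio tests in parametric families (Portnoy, 1988). Here it is also an information bound: beyond it, the incidental parameters can prevent every test from matching the Wald test with known covariance. To our knowledge, both the positive result and this bound are new. Our upper bounds hold in finite samples and contain Ng's consistency theorem as a special case.

Section 2 defines the estimator and the leverage index that governs it. Section 3 gives the assumptions and results, Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

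## 2 Leverage and the LCOC Estimator

We condition on the regressors throughout. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\operatorname{Sym}B=(B+B')/2$. Assumptions 1 and 2 of Section 3 are in force in this section.

### 2.1 OLS and LCOC Estimators

There are $n$ observations in clusters $g=1,\dots,G$, and
$$y=\mu+u,\qquad \mu=X\beta+W\gamma,\qquad \Omega=\mathrm E\,uu'=\operatorname{diag}(\Omega_1,\dots,\Omega_G).$$
Here $X$ is $n\times r$, $W$ is $n\times k$, and $(W,X)$ has full column rank. Subscripts $g,h$ select cluster blocks. Let $M$ be the annihilator of $(W,X)$, and let $\hat v$ be the residual from regressing $X$ on $W$. Put
$$\hat\beta=(\hat v'\hat v)^{-1}\hat v'y,\qquad \hat\Gamma=\hat v'\hat v/n,\qquad \Sigma=\hat v'\Omega\hat v/n .$$

The residual of cluster $g$ from the regression that omits it is $\check u_g=M_{gg}^{-1}(My)_g$. The LCOC estimator, normalized to be unbiased, and its relative error are
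$$\hat\Sigma=\frac1n\operatorname{Sym}\sum_g\hat v_g'y_g\check u_g'\hat v_g,\qquad \Delta=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_r .$$

For the hypothesis $\beta=\beta_0$, the Wald statistic is
$$\mathcal W=n(\hat\beta-\beta_0)'\hat\Gamma\hat\Sigma^{-1}\hat\Gamma(\hat\beta-\beta_0),$$
with $\mathcal W=\infty$ if $\hat\Sigma$ is not positive definite. The *oracle statistic* $\mathcal W^*$ uses $\Sigma$ in place of $\hat\Sigma$. Both tests reject above $\chi^2_{r,1-\alpha}$, where $\alpha\in(0,1)$ is fixed. The distance from the null is measured by $\delta=\sqrt n\,\Sigma^{-1/2}\hat\Gamma(\beta-\beta_0)$. Any $r$ independent linear restrictions take this form after reparametrization.

### 2.2 Finite Sample Leverage Index

Let $\omega$ be the smallest number such that, for all $g$ and all symmetric $Q$,
$$\|\Omega_g\|\le\omega,\qquad \operatorname{Var}(u_g'Qu_g)\le2\omega^2\|Q\|_F^2 .$$
Conditions on quadratic forms of this kind appear in Bai and Zhou (2008). The number $\omega$ never exceeds the largest cluster size times $\max_i(\mathrm Eu_i^4)^{1/2}$. It has the order of $\|\Omega\|$ if each $u_g$ is a linear transformation of independent innovations with bounded kurtosis.

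Define
$$A=\hat v(n\Sigma)^{-1/2},\qquad T_g=\omega A_g'M_{gg}^{-2}A_g,\qquad t_g=\operatorname{tr}T_g,\qquad m_g=A_g'\mu_g,$$
$$\Lambda=\sum_g\big(t_gT_g+t_gm_gm_g'+|m_g|^2T_g\big),\qquad \ell=\max\Big\{\max_gt_g,\ \|\Lambda\|\Big\}.$$
We call $\ell$ the *leverage index*. It is always at least $r/G$. A sequence of models is *balanced* if $\ell=O(r/G)$.

**Theorem 2.1.**

(i) Let $\bar h=\max_g\operatorname{tr}\{\hat v_g(\hat v'\hat v)^{-1}\hat v_g'\}$. Suppose that, for some $K\ge1$ and all $g$,
$$\|M_{gg}^{-1}\|\le K,\qquad \omega\hat\Gamma\preceq K\Sigma,\qquad |\mu_g|^2\le K\omega .$$
Then $\ell\le3K^7\bar h$.

(ii) Suppose that $r$, the cluster sizes, $\max_i\mathrm Eu_i^4$, $\|\Omega^{-1}\|$, $\|\hat\Gamma^{-1}\|$, $\max_g\|M_{gg}^{-1}\|$ and $n^{-1}\sum_i|\hat v_i|^4$ are bounded, and that $\max_i|\mu_i|=o(\sqrt n)$. Then $\ell\to0$.

The partial leverages in (i) are observable and average $r/G$. The bound involves neither $k$ nor the cluster sizes. For example, with equicorrelated normal errors and a fixed positive correlation in clusters of size $N$, $\omega$ has order $N$. Bounded means then satisfy the third condition. The second asks that a fixed share of the variation in each linear combination of the columns of $\hat v$ lie between clusters.

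The conditions in (ii) are those that Ng (2022) assumes or derives, in probability.

## 3 General Framework

**Assumption 1**

> The vectors $u_1,\dots,u_G$ are independent, with mean zero and finite fourth moments.

Dependence within clusters is arbitrary, and $\omega$ measures its strength.

**Assumption 2**

> $\Sigma$ and all $M_{gg}$ are nonsingular.

Only one cluster at a time has to be removable. Cluster fixed effects can be eliminated first, by passing to orthonormal contrasts within each cluster.

**Assumption 3**

> For some $\kappa\ge1$, $\mathrm E\exp(x'u_g)\le\exp(\kappa^2\omega|x|^2/2)$ for all $g$ and $x$.

Normal errors satisfy this with $\kappa=1$. The main result, Theorem 3.2, does not use it.

### 3.1 Theoretical Results

Constants $C$ are universal, apart from any dependence shown by a subscript.

**Theorem 3.1 (Consistency).** Let Assumptions 1 and 2 hold.

(i) $\mathrm E\|\Delta\|_F^2\le Cr\ell$.

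(ii) Under Assumption 3, $\mathrm E\|\Delta\|\le C_\kappa\big(\sqrt{\ell\log2r}+\ell\log2r\big)$.

(iii) Consider $r$ groups of $m\ge2$ independent centered normal observations with variances in $[1,3/2]$. Let $X$ contain the group indicators, with no controls and $G=rm$. This model is balanced, and every estimator $\tilde\Sigma$ satisfies
$$\sup\ \mathrm P\Big(\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|\ge\tfrac14\min\big\{\tfrac12,\sqrt{r\log(1+r)/G}\big\}\Big)\ge\tfrac14,$$
where the supremum is over the variances.

Part (i) and Theorem 2.1(ii) give Ng's theorem. By (ii), the estimator is consistent in balanced sub-Gaussian models whenever $r\log 2r=o(G)$. By (iii), its rate would be optimal even with no controls.

**Theorem 3.2 (Oracle inference).** Let Assumptions 1 and 2 hold, let $|\delta|^2\le K\sqrt r$, and put $\varepsilon=\sqrt r\,\ell$. Then, for all $a>0$,
$$\mathrm P\big(|\mathcal W-\mathcal W^*|>a\sqrt r\big)\le C_K\big(\varepsilon^2+\sqrt\varepsilon/a\big),\tag{1}$$
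and
$$\sup_{x\in\mathbb R}\big|\mathrm P(\mathcal W\le x)-\mathrm P\{\chi_r^2(|\delta|^2)\le x\}\big|\le C_K\,\varepsilon^{1/14},\tag{2}$$
where $\chi^2_r(\lambda)$ has noncentrality $\lambda$. The statistic $\mathcal W^*$ satisfies (2) with $\ell$ in place of $\varepsilon$.

In balanced models $\varepsilon=O(r^{3/2}/G)$. So if $r=o(G^{2/3})$, then $\hat\Sigma$ is positive definite with probability tending to one, and the unmodified Wald test has the size and local power of the oracle test. The same critical value serves for fixed and growing $r$. We have not optimized the exponent $1/14$.

The next result shows that the range is necessary for this test in every regular design. Write $c_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.3 (Size distortion).** Suppose that $\beta=\beta_0$, $u\sim N(0,\sigma^2I)$, $\max_g\|M_{gg}^{-1}\|=O(1)$, $r\to\infty$ and $\ell\log r\to0$. Put $\mathcal D=\mathrm E\|\Delta\|_F^2$. Then $r^2/G\le\mathcal D\le Cr\ell$ and
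$$\mathrm P(\mathcal W>\chi^2_{r,1-\alpha})=\Phi\big(\mathcal D/\sqrt{2r}-c_\alpha\big)+o(1).$$
In particular, the rejection probability tends to $\alpha$ only if $r=o(G^{2/3})$. It tends to one if $r/G^{2/3}\to\infty$.

One might hope to remove this distortion by a bootstrap, a degrees of freedom correction or another variance estimator. Our last result shows that no such repair keeps the oracle's power in all balanced designs.

We use the paired design of Neyman and Scott (1948). There are $n=G=12Lr$ singleton clusters, arranged in $r$ blocks of $6L$ pairs. The matrix $X$ contains the block indicators. The columns of $W$ span the vectors that are constant on pairs and sum to zero on each block, so $k=n/2-r$. Thus each pair has its own mean, and $\beta_j$ is the average mean in block $j$. The null is $\beta=0$.

Let $\mathcal P$ be the class of laws in this model with $y_i\in\{-1,1\}$ and $|\mu_i|\le3/4$. Here $M_{ii}=1/2$, $\omega$ is bounded, and each row of $A$ has one nonzero entry, of order $L^{-1/2}$. Hence $\ell\le Cr/G$ uniformly on $\mathcal P$.

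**Theorem 3.4 (Optimality among all tests).** In the paired design, let $L\to\infty$ and $\liminf r/G^{2/3}>0$. Let $\varphi^*$ be the oracle test. No sequence of tests $\varphi$, randomized or not, satisfies both
$$\limsup\ \sup_{\mathcal P:\ \beta=0}\mathrm E\varphi\le\alpha\qquad\text{and}\qquad\liminf\ \inf_{\mathcal P:\ |\delta|^2\le2\sqrt r}(\mathrm E\varphi-\mathrm E\varphi^*)\ge0 .\tag{3}$$

By Theorem 3.2, the LCOC Wald test satisfies (3) when $r=o(G^{2/3})$.

## 4 Illustration

Take $r$ groups of $m$ independent $N(0,\sigma^2)$ observations and test that all group means are zero. The LCOC estimator reduces to the group sample variances, so $\mathcal D=2r/(m-1)$. Theorem 3.3 gives the approximate size $\Phi\{\sqrt{2r}/(m-1)-c_\alpha\}$.

With $G=1000$ and $\alpha=0.05$, this formula equals $0.065$, $0.13$ and $0.47$ at $r=20$, $50$ and $100=G^{2/3}$. These are values of the asymptotic formula, not simulation results.

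## 5 Conclusion

In balanced designs the LCOC estimator supports oracle Wald inference on $o(G^{2/3})$ coefficients under four moments, and no procedure covers a larger range in all such designs. With sub-Gaussian errors the covariance matrix itself remains estimable up to $r=o(G/\log G)$. Theorem 3.4 uses a design in which deleting two clusters can destroy identification. Whether more replication allows oracle inference beyond $G^{2/3}$ is not settled here.

## References

Anatolyev, S. and Ng, C. F. (2026). Many covariate and cluster robust estimation and inference.

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* 236. Preprint arXiv:2003.07320.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Cattaneo, M., Jansson, M. and Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *JASA* 113.

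Chen, Y. (2026). Robust variance estimation in linear regression: a projection-geometry perspective. arXiv:2609.01804.

D'Adamo, R. (2019). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

Gupta, A. and Seo, M. H. (2023). Robust inference on infinite and growing dimensional time-series regression. *Econometrica* 91.

Jing, B. and Mikusheva, A. (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *JASA* 117.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kolesár, M., Min, P., Wang, W. and Zhang, Y. (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

MacKinnon, J., Nielsen, M. and Webb, M. (2023). Cluster-robust inference: a guide to empirical practice. *J. Econometrics* 232.

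Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Ng, C. F. (2022). Robust inference in high dimensional linear model with cluster dependence. arXiv:2212.05554.

Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

Pustejovsky, J. and Tipton, E. (2018). Small-sample methods for cluster-robust variance estimation and hypothesis testing in fixed effects models. *JBES* 36.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

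Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proofs of Results

### A.1 Notations and Lemmas

The symbol $\lesssim$ hides a constant that may depend on $\kappa$ or $K$ where these appear. Dividing $y$ and $\beta_0$ by $\sqrt\omega$ changes none of $\Delta,\ell,\delta,\mathcal W,\mathcal W^*$. So we take $\omega=1$ in the lemmas and in the proofs of Theorems 3.1(i)–(ii), 3.2 and 3.3.

Put $D_g=M_{gg}^{-1}A_g$, so that $T_g=D_g'D_g$, and
$$\xi_g=A_g'u_g,\quad \eta_{gh}=D_g'M_{gh}u_h,\quad \eta_g=\sum_{h\ne g}\eta_{gh},\quad \zeta_g=\xi_g+\eta_g,\quad s=\sum_g\xi_g .$$
Let $S_g=\mathrm E\xi_g\xi_g'$ and $\tau_g=\operatorname{tr}S_g$. We use the following facts without comment:
$$\sum_gS_g=I,\qquad S_g\preceq A_g'A_g\preceq T_g,\qquad \tau_g\le t_g\le\ell,\qquad \sum_gt_g(t_g+|m_g|^2)\le r\ell .$$
In particular $\ell\ge r/G$.

Since $A_g'y_g=m_g+\xi_g$ and $A_g'\check u_g=\zeta_g$, we have $\Delta=\Delta_0+\operatorname{Sym}(\Delta_1+\Delta_2)$, where
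$$\Delta_0=\sum_g(\xi_g\xi_g'-S_g),\qquad\Delta_1=\sum_gm_g\zeta_g',\qquad\Delta_2=\sum_g\xi_g\eta_g'.$$
With $\bar s=s+\delta$, we have $\mathcal W^*=|\bar s|^2$, and $\mathcal W=\bar s'(I+\Delta)^{-1}\bar s$ when $\hat\Sigma\succ0$.

We also need truncated versions:
$$Z_g=\xi_g\xi_g'1\{|\xi_g|\le1\},\quad F_0=\sum_g(Z_g-\mathrm EZ_g),\quad R=\operatorname{Sym}(\Delta_1+\Delta_2),\quad F=F_0+R .$$

**Lemma A.1.** For fixed matrices $Q,B,\tilde B$,
$$\operatorname{Var}(u'Qu)\le2\|Q\|_F^2,\qquad \mathrm E|Bu|^2\le\|B\|_F^2,\qquad \mathrm E|Bu|^2|\tilde Bu|^2\le3\|B\|_F^2\|\tilde B\|_F^2 .$$
In particular $\mathrm E|\xi_g|^4\le3t_g^2$ and $\mathrm E|\xi_g|^2\xi_g\xi_g'\preceq3t_gT_g$.

*Proof.* We may take $Q$ symmetric. The terms $u_g'Q_{gg}u_g$ and $2u_g'Q_{gh}u_h$, $g<h$, are uncorrelated, with variances at most $2\|Q_{gg}\|_F^2$ and $4\|Q_{gh}\|_F^2$. The second bound holds because $\Omega\preceq I$. The first two give $\mathrm E|Bu|^4\le3\|B\|_F^4$, and Cauchy–Schwarz gives the third. ∎

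Each family $(\xi_g)$, $(\eta_g)$, $(\zeta_g)$ has the form $w_g=D_g'(Nu)_g$ with $\|N\|\le1$. The matrix $N$ is, respectively, the block diagonal part of $M$, the remaining part $M^\circ$, and $M$. We have $\|M^\circ\|\le1$ because $M^\circ$ is a difference of two matrices between $0$ and $I$.

**Lemma A.2.** Let $w_g=D_g'(Nu)_g$ with $\|N\|\le1$. For fixed $b_g\in\mathbb R^r$, write
$$Y=\sum_gb_gw_g'=\sum_{i=1}^nu_iY_i,\qquad V=\sum_g(t_gb_gb_g'+|b_g|^2T_g).$$
Then:

(a) $\mathrm E(YY'+Y'Y)\preceq\sum_i(Y_iY_i'+Y_i'Y_i)\preceq V$.

(b) $\mathrm E\|Y\|^4\le3\|V\|_F^2$.

(c) Under Assumption 3, $\mathrm E\|Y\|\lesssim\sqrt{\|V\|\log2r}$.

(d) For fixed matrices $B_g$, $\mathrm E|\sum_gB_gw_g|^2\le\sum_g\operatorname{tr}(B_gT_gB_g')\le\sum_gt_g\|B_g\|^2$.

*Proof.* Since $\|N\|\le1$, for any $x,\tilde x$,
$$\sum_i(x'Y_i\tilde x)^2\le\sum_g(x'b_g)^2\,\tilde x'T_g\tilde x .$$
Summing over an orthonormal basis in $\tilde x$, and separately in $x$, gives the second inequality in (a). The first inequality and (d) follow from $\mathrm E|Bu|^2\le\|B\|_F^2$.

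For (b), apply Lemma A.1 to each entry of $YY'$:
$$\mathrm E\|YY'\|_F^2\le\|\mathrm EYY'\|_F^2+2\sum_{i,j}\|Y_iY_j'\|_F^2=\|\mathrm EYY'\|_F^2+2\Big\|\sum_iY_i'Y_i\Big\|_F^2\le3\|V\|_F^2 .$$

For (c), let $e\sim N(0,I_n)$. Talagrand's comparison inequality states that, under Assumption 3, $\mathrm E\sup_{x\in\mathcal T}x'u\le C\kappa\,\mathrm E\sup_{x\in\mathcal T}x'e$ for every bounded set $\mathcal T$ (Vershynin, 2018, Corollary 8.6.3). Hence $\mathrm E\|Y\|\lesssim\mathrm E\|\sum_ie_iY_i\|$. By Tropp (2015, Theorem 4.1.1), the last expectation is at most $\sqrt{2v\log2r}$, where $v=\max\{\|\sum Y_iY_i'\|,\|\sum Y_i'Y_i\|\}\le\|V\|$. ∎

**Lemma A.3.** Let $V_\xi=\sum_g(t_g\xi_g\xi_g'+|\xi_g|^2T_g)$. Then
$$\mathrm E(\Delta_2\Delta_2'+\Delta_2'\Delta_2)\preceq16\,\mathrm EV_\xi\preceq32\Lambda,\qquad\mathrm E\|\Delta_2\|^4\lesssim\mathrm E\|V_\xi\|_F^2 .$$
Under Assumption 3, also $\mathrm E\|\Delta_2\|\lesssim\sqrt{\mathrm E\|V_\xi\|\log2r}$.

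*Proof.* We use the standard decoupling argument (Vershynin, 2018, Section 6.1). Put each cluster in a set $\mathcal I$ independently with probability $1/2$. Then $\Delta_2/4$ is the average over $\mathcal I$ of $\sum_{g\in\mathcal I}\xi_g(\sum_{h\notin\mathcal I}\eta_{gh})'$.

Condition on $\mathcal I$ and its errors. Lemma A.2 applies with $b_g=\xi_g1\{g\in\mathcal I\}$ and with $N$ equal to $M$ with the columns in $\mathcal I$ set to zero. Its matrix $V$ is at most $V_\xi$. Jensen's inequality finishes the proof. ∎

**Lemma A.4.** Each $Y\in\{\Delta_0,F_0,\Delta_1,\Delta_2\}$ has mean zero and satisfies
$$\|\mathrm E(YY'+Y'Y)\|\lesssim\ell,\qquad \mathrm E(\operatorname{tr}Y)^2\lesssim r\ell .$$
The same therefore holds for $\Delta$ and $F$. If $\ell\le1$, then $\mathrm E\|R\|^4\lesssim r\ell^2$.

*Proof.* For $\Delta_0$ and $F_0$, use independence and Lemma A.1. For $\Delta_1$, use Lemma A.2(a) and (d), noting that $V\preceq\Lambda$. For $\Delta_2$, the first bound is in Lemma A.3. Its trace is $u'\operatorname{diag}(A_gD_g')M^\circ u$, which has variance at most $2\sum t_g^2$.

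The last claim follows from Lemmas A.2(b) and A.3, because $\|\Lambda\|_F^2\le r\ell^2$ and
$$\mathrm E\|V_\xi\|_F^2\le4\|\Lambda\|_F^2+\sum_g\mathrm E(2t_g|\xi_g|^2)^2\le4r\ell^2+12r\ell^3.\qquad∎$$

**Lemma A.5.** Let $Y_g$ be independent positive semidefinite $r\times r$ matrices, and let $Y=\sum_g(Y_g-\mathrm EY_g)$.

(a) For $a>0$, $\mathrm P\{\lambda_{\min}(Y)\le-a\}\le r\exp\{-a^2/(2\|\sum\mathrm EY_g^2\|)\}$.

(b) If $\mathrm EY_g^j\preceq j!\,b^{j-2}V_g$ for all $j\ge2$, and $v=\|\sum V_g\|$, then $\mathrm E\|Y\|\lesssim\sqrt{v\log2r}+b\log2r$.

*Proof.* These are standard bounds. Tropp (2012, Lemma 3.4) shows that $\mathrm E\operatorname{tr}\exp(\sum B_j)\le\operatorname{tr}\exp(\sum\log\mathrm Ee^{B_j})$ for independent symmetric $B_j$. Treat $-\lambda\sum\mathrm EY_g$ as one more summand and use $\log B\preceq B-I$. This gives
$$\mathrm E\operatorname{tr}e^{\lambda Y}\le\operatorname{tr}\exp\sum_g\mathrm E(e^{\lambda Y_g}-I-\lambda Y_g).$$
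For $\lambda<0$, each summand is at most $\lambda^2\mathrm EY_g^2/2$, and Markov's inequality gives (a). In (b), each summand is at most $2\lambda^2V_g$ for $|\lambda|\le1/(2b)$. So $\mathrm E\|Y\|\le(\log2r+2\lambda^2v)/\lambda$ for $0<\lambda\le1/(2b)$. Optimize over $\lambda$. ∎

Let $\mathrm E_g$ integrate out $u_g$, and put $\nabla_g=\mathrm{Id}-\mathrm E_g$. A random vector has *order $d$* if it is a sum of square integrable terms that each depend on at most $d$ clusters.

**Lemma A.6.** If each $Y_g$ has order $d$ and $\mathrm E_gY_g=0$, then $\mathrm E|\sum Y_g|^2\le d\sum\mathrm E|Y_g|^2$.

*Proof.* In the orthogonal Hoeffding decomposition, $Y_g$ has components only on sets of at most $d$ clusters that contain $g$. Each set therefore receives at most $d$ contributions. Apply Cauchy–Schwarz on each set. ∎

The next lemma is the main step. It controls the dependence between the score and the error of the covariance estimator.

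**Lemma A.7.** If $\ell\le1$, then $\mathrm E|Fs|^2\lesssim r\ell$ and $\mathrm E|s'Fs|\lesssim\sqrt{r\ell}+r\ell$.

*Proof.* Put $z_g=(\nabla_gF)\xi_g$ and $z=\sum z_g$.

*Step 1: $\sum\mathrm E|z_g|^2\lesssim r\ell$.* Because of the truncation,
$$\mathrm E|(Z_g-\mathrm EZ_g)\xi_g|^2\le2\mathrm E|\xi_g|^4+2\tau_g^3\lesssim t_g^2 .$$
The matrix $R$ is affine in each $u_g$. Writing $\partial_i$ for the derivative in $u_i$, we have $\nabla_gR=\sum_{i\in g}u_i\partial_iR$, with coefficients that do not depend on $u_g$. By Lemma A.1,
$$\mathrm E|(\nabla_gR)\xi_g|^2\le3t_g\sum_{i\in g}\mathrm E\|\partial_iR\|_F^2 .$$
The product rule and the deterministic inequality in Lemma A.2(a) give
$$\sum_i\|\partial_iR\|_F^2\lesssim\sum_gt_g(|m_g|^2+|\xi_g|^2+|\eta_g|^2),$$
whose expectation is $\lesssim r\ell$.

*Step 2: $\mathrm E|z|^2\lesssim r\ell$.* By Step 1 and Lemma A.6 applied to $z_g-\mathrm E_gz_g$, it suffices to bound $\sum\mathrm E_gz_g$. Put
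$$F_1=F_0+\operatorname{Sym}\Delta_1,\qquad \Xi_g=\mathrm E\eta_gs'=D_g'(M^\circ\Omega A)_g .$$
Since $F_1$ has order one and $\nabla_h\Delta_2=\xi_h\eta_h'+\sum_{g\ne h}\xi_g\eta_{gh}'$,
$$\sum_g\mathrm E_gz_g=\mathrm E(F_1s)+\frac12\sum_g\Big\{(S_g+\tau_gI)\eta_g+\big(\Xi_g+(\operatorname{tr}\Xi_g)I\big)\xi_g\Big\}.$$
For a unit vector $x$, $|x'\mathrm E(F_1s)|^2\le\mathrm E|F_1x|^2\,\mathrm E|s|^2\lesssim r\ell$. With $\rho_g=\|(M^\circ\Omega A)_g\|_F^2$,
$$\max\{\|\Xi_g\|_F^2,(\operatorname{tr}\Xi_g)^2\}\le t_g\rho_g,\qquad\sum_g\rho_g\le\|\Omega A\|_F^2\le r.\tag{4}$$
By Lemma A.2(d), the remaining sum has second moment $\lesssim\sum(t_g^3+t_g^2\rho_g)\lesssim r\ell^2$.

*Step 3: the first claim.* We have $Fs=z+\sum_g(\mathrm E_gF)\xi_g$. By Lemma A.6 and Jensen's inequality, the last sum has second moment at most $3\sum_g\operatorname{tr}(S_g\mathrm EF^2)\lesssim r\ell$.

*Step 4: the second claim.* Write
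$$s'Fs=\operatorname{tr}F+\operatorname{tr}(F\Delta_0)+\sum_{g\ne h}\xi_g'F\xi_h .$$
By Lemma A.4, the first two terms have absolute means $\lesssim\sqrt{r\ell}$ and $\lesssim r\ell$. In the third, insert $F=(\mathrm E_g+\nabla_g)(\mathrm E_h+\nabla_h)F$. The result is $U_1+2U_2+U_3$, where
$$U_1=\sum_{g\ne h}\xi_g'(\mathrm E_g\mathrm E_hF)\xi_h,\quad U_2=\sum_g\xi_g'\mathrm E_g(z-z_g),\quad U_3=\sum_{g\ne h}\xi_g'(\nabla_g\nabla_hF)\xi_h .$$
Lemma A.6, used twice for $U_1$, and Jensen's inequality give
$$\mathrm EU_1^2\le16\sum_{g,h}\mathrm E\|S_g^{1/2}FS_h^{1/2}\|_F^2=16\,\mathrm E\|F\|_F^2\lesssim r\ell,$$
$$\mathrm EU_2^2\le3\sum_g\mathrm E(z-z_g)'S_g(z-z_g)\le6\,\mathrm E|z|^2+6\sum_g\mathrm E|z_g|^2\lesssim r\ell .$$

Finally, $\nabla_g\nabla_hF=\operatorname{Sym}(\xi_g\eta_{gh}'+\xi_h\eta_{hg}')$. Hence
$$U_3=\sum_g\big(|\xi_g|^2\operatorname{tr}J_g+\xi_g'J_g\xi_g\big),\qquad J_g=\sum_{h\ne g}\eta_{gh}\xi_h' .$$
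The matrix $J_g$ is independent of $u_g$ and has mean $\Xi_g$. Its summands are independent, and
$$\sum_{h\ne g}\mathrm E|\eta_{gh}|^2|\xi_h|^2\le3\ell\sum_h\|D_g'M_{gh}\|_F^2\le3\ell t_g .$$
With (4), this yields
$$\mathrm E|U_3|\lesssim\sum_g\tau_g\big(\sqrt{t_g\rho_g}+\ell\big)\le\Big(r\sum_g\tau_g^2t_g\Big)^{1/2}+r\ell\le2r\ell.\qquad∎$$

### A.2 Proof of Theorem 2.1

(i) We have $\omega A'A\preceq KI$ and $T_g\preceq K^2\omega A_g'A_g$. Thus $\sum T_g\preceq K^3I$. Since $\omega\Sigma^{-1}\preceq K\hat\Gamma^{-1}$, also $t_g\le K^3\bar h$. Moreover $m_gm_g'\preceq|\mu_g|^2A_g'A_g\preceq KT_g$. Hence $\Lambda\preceq3K\sum t_gT_g\preceq3K^7\bar hI$.

(ii) Now $\omega$, $1/\omega$ and $\|\Sigma^{-1}\|$ are bounded. So $t_g=O(n^{-1}\sum_{i\in g}|\hat v_i|^2)$ uniformly in $g$, and $\sum t_g^2=O(1/n)$. Therefore $\max t_g\to0$ and
$$\operatorname{tr}\Lambda\le\big(1+2\max_g|\mu_g|^2/\omega\big)\sum_gt_g^2\to0.\qquad∎$$

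### A.3 Proof of Theorem 3.1

Part (i) follows from Lemma A.4.

(ii) Sub-Gaussian moment bounds give $\{\mathrm E(x'\xi_g)^{2j}\}^{1/j}\lesssim j\,x'T_gx$. By Minkowski's inequality, $\{\mathrm E|\xi_g|^{2j}\}^{1/j}\lesssim jt_g$. Let $Y_g$ be any of $\xi_g\xi_g'$, $t_g\xi_g\xi_g'/\ell$ and $|\xi_g|^2T_g/\ell$. Hölder's inequality and $\|T_g\|\le t_g\le\ell$ give
$$\mathrm EY_g^j\preceq j!\,C_\kappa^j\,\ell^{j-2}t_gT_g,\qquad j\ge2 .$$
Lemma A.5(b), with $b,v\lesssim\ell$, gives the required bound for $\Delta_0$. It also gives $\mathrm E\|V_\xi\|\lesssim\ell(1+\ell\log2r)$. Lemmas A.2(c) and A.3 then bound $\Delta_1$ and $\Delta_2$.

(iii) Balance follows from Theorem 2.1(i). Put $\theta^2=\min\{1/4,\log(1+r)/m\}$. Let $P_0$ have all variances equal to one, and let $P_j$ raise the variance of group $j$ to $1+\theta$.

Under $P_0$, the ratios $dP_j/dP_0$ are independent, with second moments $(1-\theta^2)^{-m/2}\le1+r$. So $r^{-1}\sum_{j\ge1}P_j$ has $\chi^2$ divergence at most $1$ from $P_0$, and total variation distance at most $1/2$.

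Let $\mathcal E_j$ be the event that the loss, computed with the $\Sigma$ of $P_j$, is below $\theta/4$. The $j$th diagonal entry shows that $\mathcal E_0$ and $\mathcal E_j$ are disjoint, because $(1+\theta)(1-\theta/4)>1+\theta/4$. Hence $P_0(\mathcal E_0^c)+r^{-1}\sum_{j\ge1}P_j(\mathcal E_j^c)\ge1/2$. ∎

### A.4 Proof of Theorem 3.2

**Proof of (1).** We may assume $\varepsilon\le1/24$, so $\ell\le1/24$. Let $O=\sum_g\xi_g\xi_g'1\{|\xi_g|>1\}$. Then
$$\Delta=F-\mathrm EO+O,\qquad 0\preceq\mathrm EO\preceq3\ell I .$$
With four moments, $\|O\|$ need not be small. However, $O\succeq0$, and we only need a lower bound on the eigenvalues of $\Delta$. Oliveira (2016) exploits the same asymmetry for sample covariance matrices.

By Lemmas A.4 and A.5(a), the event $\mathcal E=\{F-\mathrm EO\succeq-I/2\}$ satisfies
$$\mathrm P(\mathcal E^c)\le\mathrm P\{\lambda_{\min}(F_0)\le-1/8\}+\mathrm P(\|R\|>1/4)\lesssim re^{-1/(384\ell)}+r\ell^2\lesssim\varepsilon^2 .$$
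On $\mathcal E$, we have $\hat\Sigma\succ0$ and
$$I-\Delta\preceq(I+\Delta)^{-1}\preceq(I+F-\mathrm EO)^{-1}\preceq I-(F-\mathrm EO)+2(F-\mathrm EO)^2 .$$
Therefore, on $\mathcal E$,
$$|\mathcal W-\mathcal W^*|\lesssim|\bar s'F\bar s|+|F\bar s|^2+\bar s'O\bar s+\ell|\bar s|^2 .$$

The vector $s-\xi_g$ is independent of $\xi_g$, with mean zero and covariance at most $I$. So
$$\mathrm E\bar s'O\bar s\lesssim\sum_g\mathrm E(|\xi_g|^4+|\xi_g|^2)1\{|\xi_g|>1\}+\delta'(\mathrm EO)\delta\lesssim r\ell .$$
Lemmas A.4 and A.7 give $\mathrm E|F\bar s|^2\lesssim r\ell$ and
$$\mathrm E|\bar s'F\bar s|\lesssim\sqrt{r\ell}+r\ell+|\delta|\sqrt{r\ell}+|\delta|^2\sqrt\ell\lesssim\sqrt{r\varepsilon}.$$
Also $\mathrm E|\bar s|^2\lesssim r$ and $r\ell\le\sqrt{r\varepsilon}$. Thus $\mathrm E(|\mathcal W-\mathcal W^*|1_{\mathcal E})\lesssim\sqrt{r\varepsilon}$, and Markov's inequality gives (1).

**Proof of (2).** We first treat $\mathcal W^*$, assuming only $\ell\le1$, by Lindeberg's method. For $0<a\le1$, let $f$ be the indicator of a half line, smoothed over an interval of length $a$, with $|f^{(j)}|\lesssim a^{-j}$ for $j\le3$. In $\mathrm Ef(|\bar s|^2/\sqrt r)$, replace the $\xi_g$ one at a time by independent $N(0,S_g)$ vectors.

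At step $g$, let $q_g$ be $\delta$ plus the sum of the other terms. For fixed $x$,
$$\mathrm E(q_g'x)^2\le|x|^2+(\delta'x)^2,\qquad\mathrm E(q_g'x)^4\lesssim(1+|\delta|^4)|x|^4 .$$
The second bound uses $\sum_h(x'T_hx)^2\le\ell|x|^4$. Put $d_g=2q_g'\xi_g/\sqrt r$ and $e_g=|\xi_g|^2/\sqrt r$. Then
$$\sum\mathrm Ed_g^2\lesssim1,\qquad\sum\mathrm Ed_g^4\lesssim\ell,\qquad\sum\mathrm Ee_g^2\lesssim\ell,$$
and the same bounds hold for the normal replacements.

Expand $f$ at $|q_g|^2/\sqrt r$ as $f+f'(d_g+e_g)+f''d_g^2/2$. The expectation of these terms is unchanged by the replacement. The remainder is $\lesssim a^{-3}(e_g^2+|d_g|e_g+|d_g|^3)$. By Cauchy–Schwarz, the total error is $\lesssim a^{-3}\sqrt\ell$.

A noncentral $\chi^2_r$ variable gives mass $\lesssim\sqrt a$ to any interval of length $a\sqrt r$. For $r\le3$, condition on all but one coordinate. For $r\ge4$, split off an independent central $\chi^2_{r-1}$, whose density is $\lesssim r^{-1/2}$.

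The Kolmogorov distance for $\mathcal W^*$ is therefore $\lesssim a^{-3}\sqrt\ell+\sqrt a$. Taking $a=\ell^{1/7}$ gives $\ell^{1/14}$. Combining this with (1) at $a=\varepsilon^{1/7}$ proves (2). ∎

### A.5 Proof of Theorem 3.3

With $\sigma=1$ we have $A'A=I$, $S_g=A_g'A_g$ and $t_g\lesssim\tau_g$. The matrices $\Delta_0,\Delta_1,\Delta_2$ are uncorrelated, so
$$\mathcal D\ge\mathrm E\|\Delta_0\|_F^2=\sum_g(\tau_g^2+\operatorname{tr}S_g^2)\ge r^2/G .$$
In particular $\sum t_g^2\lesssim\mathcal D$. Theorem 3.1 gives $\mathcal D\lesssim r\ell$ and $\mathrm E\|\Delta\|\to0$. Hence, with probability tending to one,
$$\mathcal W=|s|^2-s'\Delta s+\{1+o_p(1)\}|\Delta s|^2.\tag{5}$$

*Separating $s$ from $\Delta$.* The vector $e=u-As$ is independent of $s$. Since $MA=0$, each $\zeta_g$ is a function of $e$. Thus $\Delta=\bar\Delta+H$, where
$$\bar\Delta=\mathrm E(\Delta\mid e),\qquad H=\operatorname{Sym}\sum_gS_gs\zeta_g' .$$
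Apply Lemma A.2(a) and (d) given $s$, and then take normal moments in $s$. This gives
$$\mathrm E\|H\|_F^2+\mathrm E|Hs|^2+\mathrm E(s'Hs)^2\lesssim\sum_gt_g^3\lesssim\ell\mathcal D.\tag{6}$$
By Jensen's inequality and Lemma A.4,
$$\mathrm E(s'\bar\Delta s)^2=\mathrm E(\operatorname{tr}\bar\Delta)^2+2\mathrm E\|\bar\Delta\|_F^2\lesssim r\ell .$$
Therefore $s'\Delta s=o_p(\sqrt r)$.

*Concentration of $|\Delta s|$.* The Gaussian Poincaré inequality bounds the variance of a function of a standard normal vector by its mean squared gradient. Also, any $Y\ge0$ satisfies $\mathrm E(Y-\sqrt{\mathrm EY^2})^2\le2\operatorname{Var}Y$. Given $e$, these facts yield
$$\mathrm E\{(|\bar\Delta s|-\|\bar\Delta\|_F)^2\mid e\}\le2\|\bar\Delta\|^2=o_p(1).\tag{7}$$

Next, $\|\Delta\|_F$ is the maximum of $\sum_g(m_g+\xi_g)'U\zeta_g-\operatorname{tr}U$ over symmetric $U$ with $\|U\|_F=1$. Its squared gradient in $u$ is therefore at most
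$$\max_U\ 2\sum_gt_g\big(|U\zeta_g|^2+|U(m_g+\xi_g)|^2\big)\le4\Big\|\sum_gt_g(\zeta_g\zeta_g'+\xi_g\xi_g'+m_gm_g')\Big\| .$$
The last matrix has mean at most $2\Lambda$. By Lemma A.1, the variances of its entries sum to $\lesssim\sum t_g^4\lesssim\ell^2\mathcal D$. Hence $\operatorname{Var}\|\Delta\|_F\lesssim\ell(1+\sqrt{\mathcal D})$.

With (6) and (7), this gives $|\Delta s|=\sqrt{\mathcal D}+o_p(1+\sqrt{\mathcal D})$. So (5) becomes
$$\mathcal W=|s|^2+\mathcal D+o_p(\sqrt r+\mathcal D),\qquad |s|^2\sim\chi_r^2 .$$
The formula follows along every subsequence on which $\mathcal D/\sqrt r$ converges in $[0,\infty]$, and hence along the whole sequence. ∎

### A.6 Proof of Theorem 3.4

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). We construct two mixtures of null laws that are hard to distinguish. Oracle power essentially determines the test under the first mixture, and that test over-rejects under the second. The hypotheses of the theorem give $r\to\infty$ and $L=O(\sqrt r)$.

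**Step 1: the mixtures.** Fix $\theta\in[0,1]$ and draw the means independently across blocks. In each block, $2L$ pairs have mean zero. The other $4L$ pairs form $2L$ *couples*, in which the two pairs have means $\sqrt v$ and $-\sqrt v$. The values $v$ are drawn as follows.

- Draw $p$ from the density $f(p)\propto p^4(1-p)^4$ on $[0,1]$. In each of $L$ couples independently, $v=1/2$ with probability $p$ and $v=0$ otherwise.
- In each of the other $L$ couples independently, $v$ equals $0$, $1/4$ or $1/2$ with probabilities $\theta/2$, $1-\theta$ and $\theta/2$.

Then shuffle the pairs of the block uniformly. Every realization is a null law in $\mathcal P$.

Given the counts of pair averages equal to $-1$, $0$ and $1$, the outcomes of a block are uniformly distributed. So these counts are sufficient for $\theta$. We write convolution of signed measures on count vectors as a product.

A pair with mean $\mu$ has law $\pi_0+\mu\pi_1+\mu^2\pi_2$, where the masses at $(-1,0,1)$ are
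$$\pi_0=(\tfrac14,\tfrac12,\tfrac14),\qquad\pi_1=(-\tfrac12,0,\tfrac12),\qquad\pi_2=(\tfrac14,-\tfrac12,\tfrac14).$$
A couple has law $\nu_v=(\pi_0+v\pi_2)^2-v\pi_1^2$. Define
$$\mathsf a=\nu_{1/2}-\nu_0,\quad\mathsf b=\tfrac12\pi_1^2-\tfrac14\pi_2^2,\quad\mathsf k_\theta=\nu_{1/4}+\tfrac\theta{16}\pi_2^2,\quad\Pi_i=\int(\nu_0+p\,\mathsf a)^{L+i}f(p)\,dp .$$
The counts of a block have law $P_\theta=\pi_0^{2L}\mathsf k_\theta^L\Pi_0$. Since $\pi_0\pi_2=\mathsf a+\mathsf b$,
$$\partial_\theta P_\theta=\frac L{16}\pi_2^2\,\pi_0^{2L}\mathsf k_\theta^{L-1}\Pi_0=\frac L{16}(\mathsf a+\mathsf b)^2\pi_0^{2L-2}\mathsf k_\theta^{L-1}\Pi_0.\tag{8}$$

**Step 2: the mixtures are close.** For a signed measure $\nu$ and a probability $\rho$, put $\|\nu\|_\rho^2=\sum_x\nu(x)^2/\rho(x)$. Then $\|\rho\|_\rho=1$, and Cauchy–Schwarz gives
$$\|\nu\tilde\nu\|_{\rho\tilde\rho}\le\|\nu\|_\rho\|\tilde\nu\|_{\tilde\rho},\qquad\Big\|\int\rho_p\,h(p)\,dp\Big\|^2_{\int\rho_pf(p)dp}\le\int\frac{h^2}f.\tag{9}$$

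For $i=0,1,2$, integration by parts gives
$$\mathsf a^i\Pi_0=\frac{(-1)^iL!}{(L+i)!}\int(\nu_0+p\,\mathsf a)^{L+i}f^{(i)}(p)\,dp .$$
Since $\int(f^{(i)})^2/f<\infty$, we get $\|\mathsf a^i\Pi_0\|_{\Pi_i}\lesssim L^{-i}$.

For $j=1,2$, the density of $\pi_j\pi_0^{N-1}$ with respect to $\pi_0^N$ is an average of $N$ independent, bounded, centered variables. Its norm is thus $\lesssim N^{-1/2}$. Each monomial in $\mathsf b^{2-i}$ has $4-2i$ factors equal to $\pi_1$ or $\pi_2$. Dividing the copies of $\pi_0$ as evenly as possible among these factors and using (9), we get
$$\|\mathsf b^{2-i}\pi_0^{2L-2}\|_{\pi_0^{2L+2-2i}}\lesssim L^{i-2}.$$

So the term containing $\mathsf a^i$ in (8) has norm $\lesssim1/L$ relative to $\Pi_i\pi_0^{2L+2-2i}\mathsf k_\theta^{L-1}$. This reference law is at most $CP_\theta$. Indeed, for each $p$ the two laws differ in at most two couples, and the couple laws $\pi_0^2$, $\mathsf k_\theta$ and $\nu_0+p\,\mathsf a$ have a common support with masses bounded below.

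Hence $\|\partial_\theta P_\theta\|_{P_\theta}\lesssim1/L$, and integrating gives $\|\sqrt{P_\theta}-\sqrt{P_0}\|_2\lesssim\theta/L$.

Take $\theta=cL/\sqrt r$, with a constant $c>0$ small enough that $\theta\le1$. Let $Q_\theta$ and $Q_0$ be the laws of the full sample. Squared Hellinger distance is subadditive over independent blocks, so
$$\|\sqrt{Q_\theta}-\sqrt{Q_0}\|_2\le Cc.\tag{10}$$
From now on, $\mathbb E_0$ and $\mathbb E_\theta$ average over both the means and the data.

**Step 3: a statistic whose center moves.** In a block, let $J$ be the sum of the pair averages and $N$ the number of them equal to zero. Put $\psi=J^2/(N+1)$, and let $\Psi$ be the sum of $\psi$ over the blocks.

Suppose $6L-2$ pairs have totals $(J,N)$. Integrating $\psi$ over the remaining two pairs against $\pi_2^2$ gives
$$\frac14\Big\{\frac{J^2+2}{N+1}-\frac{2(J^2+1)}{N+2}+\frac{J^2}{N+3}\Big\}\ge\frac1{2(N+1)(N+2)}\ge\frac1{72L^2}.$$
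By the first expression in (8), there is a universal $c_1>0$ such that
$$\mathbb E_\theta\Psi-\mathbb E_0\Psi\ge\frac{r\theta}{1152L}=c_1c\sqrt{2r}.\tag{11}$$

Condition on the means. Let $V_j\in[6L,12L]$ be the sum of the variances in block $j$. Then $\mathcal W^*=\sum_js_j^2$, where $s_j^2=4J^2/V_j$, and $\mathrm EN=V_j/4$. Thus
$$\psi-s_j^2=s_j^2\,\frac{\mathrm EN-N-1}{N+1}.$$
Both $J$ and $N$ are sums of independent bounded terms. So $s_j$ and $(N-\mathrm EN)/\sqrt L$ have bounded moments of every order, and $\mathrm P(N<L)$ is exponentially small in $L$. It follows that $\mathrm E(\psi-s_j^2)^2\lesssim1/L$, uniformly in the means.

The blocks are independent and $\mathrm Es_j^2=1$. Hence, under either mixture and with centering at its own mean,
$$\frac{\Psi-\mathbb E\Psi}{\sqrt{2r}}=\mathcal Z+o_p(1),\qquad\mathcal Z=\frac{\mathcal W^*-r}{\sqrt{2r}}\xrightarrow{d}N(0,1).\tag{12}$$
The limit follows from the last statement of Theorem 3.2.

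**Step 4: oracle power determines the test.** Suppose $\varphi$ satisfies (3). Draw null means with $\theta=0$, and put $a_j=r^{-1/4}V_j^{-1/2}$. In block $j$, choose a random sign and multiply the probability mass function of each $y_i$ by $1\pm a_ju_i$.

This moves $\mu_i$ by $\pm a_j\operatorname{Var}y_i$, so the means stay constant on pairs. For large $L$ the new law is in $\mathcal P$, and $|\delta|^2=\{1+o(1)\}\sqrt r$ uniformly. By Theorem 3.2, the oracle's power at these laws tends to $\Phi(2^{-1/2}-c_\alpha)$.

Given the means, the likelihood ratio averaged over signs is $\mathcal L=\prod_j\mathcal L_j$. With $i$ ranging over block $j$,
$$\mathcal L_j=\frac12\sum_\pm\prod_i(1\pm a_ju_i)=1+\frac{s_j^2-1}{2\sqrt r}+\varrho_j .$$
The remainder $\varrho_j$ consists of $(1-\sum_iu_i^2/V_j)/(2\sqrt r)$ and the multilinear terms of even degree $d\ge4$. It has mean zero, and
$$\mathbb E_0\varrho_j^2\lesssim\frac1{rL}+\sum_{d\ge4}\frac{(a_j^2V_j)^d}{d!}=o(1/r).$$
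Since $\mathbb E_0s_j^4\to3$ and $\mathbb E_0s_j^8$ is bounded, $\sum(\mathcal L_j-1)^2\to1/2$ and $\max|\mathcal L_j-1|\to0$ in probability. Thus
$$\log\mathcal L=\mathcal Z/\sqrt2-1/4+o_p(1),\qquad\mathbb E_0\mathcal L^2=\{1+O(1/r)\}^r=O(1).$$

Let $\lambda=\exp(c_\alpha/\sqrt2-1/4)$ and $\varphi^\circ=1\{\mathcal L>\lambda\}$. Then $\mathbb E_0\varphi^\circ\to\alpha$ and, by uniform integrability, $\mathbb E_0\mathcal L\varphi^\circ\to\Phi(2^{-1/2}-c_\alpha)$. The Neyman–Pearson identity and (3) give
$$\mathbb E_0|\varphi^\circ-\varphi|\,|\mathcal L-\lambda|=\mathbb E_0\mathcal L(\varphi^\circ-\varphi)-\lambda\,\mathbb E_0(\varphi^\circ-\varphi)\le o(1).$$
The limit law of $\mathcal L$ has no atom at $\lambda$, so $\mathbb E_0|\varphi^\circ-\varphi|\to0$. By (12),
$$\mathbb E_0|\varphi-\tilde\varphi|\to0,\qquad\text{where }\tilde\varphi=1\{\Psi-\mathbb E_0\Psi>c_\alpha\sqrt{2r}\}.$$

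**Step 5: contradiction.** Both $\varphi$ and $\tilde\varphi$ depend only on the data. By (10) and the triangle inequality,
$$(\mathbb E_\theta|\varphi-\tilde\varphi|)^{1/2}\le(\mathbb E_0|\varphi-\tilde\varphi|)^{1/2}+Cc .$$
Together with (11) and (12), this gives
$$\liminf\mathbb E_\theta\varphi\ge\Phi(c_1c-c_\alpha)-C^2c^2 .$$
The right side exceeds $\alpha$ for small $c$. Since $Q_\theta$ is a mixture of null laws in $\mathcal P$, this contradicts the first requirement in (3). ∎
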